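\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[authoryear]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\calZ}{{\cal Z}}
\newcommand{\calE}{{\cal E}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bS}{{\bf S}}
\newcommand{\Var}{\mbox{Var}}
\newcommand{\Cov}{\mbox{Cov}}

\begin{document}

\begin{center}
{\Large A short proof of spectral identification under spatial confounding}\\\vspace{6pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent When a spatial confounder is unmeasured, the effect of a treatment can be recovered only by restricting how the two are related. Guan, Page, Reich, Ventrucci and Yang showed that restrictions on their coherence suffice, using separate arguments for the parsimonious coherence, bivariate Mat\'ern and conditionally autoregressive models. In this paper, we obtain all three results from one short argument. We find the causal effect first and subtract it from the response, after which the other parameters can be read off as if the confounder had been measured. Under constant coherence, the regression slope at each frequency is an affine function of an observable ratio of standard deviations, and the effect is the intercept of this line. The proof allows an unknown nugget throughout and removes one of the two smoothness constraints in the Mat\'ern model. We also show that two provisos absent from the original statements, one on the adjacency graph and one on the Mat\'ern cross-smoothness, cannot be avoided.
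\end{abstract}

\section{Introduction}\label{s:intro}

Observational studies in epidemiology and the environmental sciences often regress a response on a treatment that shares its spatial pattern with an omitted variable. Adding a spatial random effect can change the estimated coefficient substantially \citep{reich2006}, and whether it reduces bias depends on the scales at which the treatment and the omitted variable vary \citep{paciorek2010}. Before choosing an estimator, one therefore needs to know whether the distribution of the data determines the treatment effect at all.

One way to answer this question is to model the treatment and the confounder jointly. \cite{schnell2020} do so with a Gaussian Markov random field and prove identification on a ring graph. \cite{guan2023} work in the spectral domain and show that the effect is identified when confounding vanishes at high frequencies or when the coherence is constant. They give three identification proofs, for the parsimonious coherence model, the bivariate Mat\'ern model and the parsimonious conditionally autoregressive (CAR) model (Supplemental Sections 3, 5 and 6 of their 2020 preprint, whose numbering we use). \cite{tang2026} study finite sets of locations, and their Theorem 3 supplies a condition on the graph that the original CAR statement omits. Consistent estimation from a single realization is a different question, treated by \cite{datta2025} and \cite{huang2026}.

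We propose to prove the three identification results together, by recovering the causal effect before the parameters of the confounder. The ingredients are familiar. Taking the high-frequency limit of the regression slope is the idea of \cite{guan2023}. Our equation (\ref{e:line}) is the omitted-variable bias formula in the form used for sensitivity analysis \citep{kiviet2013,cinelli2020}. Combining a constant correlation with a varying ratio of standard deviations is the identification strategy of \cite{klein2010}, with frequency here in the role of their exogenous covariates; see also \cite{rigobon2003}. Our contribution is to arrange these ideas so that the model-by-model calculations are no longer needed. The resulting proof, in Supplemental Section \ref{s:proof}, has three short steps and uses no result from these papers.

\section{Continuous-space framework}\label{s:cont}

Let $X(\bs)$ be the treatment and $Z(\bs)$ the unmeasured confounder at $\bs\in\mathbb{R}^2$. They are jointly stationary, mean-zero Gaussian processes, and the response is
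$$Y(\bs)=\beta_0+\beta_xX(\bs)+Z(\bs)+\varepsilon(\bs),$$
where $\varepsilon$ is independent Gaussian noise. As in \cite{guan2023}, the coefficient of $Z$ is fixed at one and $\beta_x$ is the causal effect. The intercept is the mean of $Y$, so we set it to zero.

\subsection{Spectral representation and observable quantities}\label{s:spec}

At frequency $\omega\in\mathbb{R}^2$ the model is $\calY(\omega)=\beta_x\calX(\omega)+\calZ(\omega)+\calE(\omega)$. The noise $\calE(\omega)$ is independent of the other two terms and has unknown variance $\sigma^2\ge0$, the nugget. The pair $\{\calX(\omega),\calZ(\omega)\}$ has covariance matrix
\begin{equation}\label{e:S}
\bS(\omega)=\begin{pmatrix}S_x(\omega)&S_{xz}(\omega)\\S_{xz}(\omega)&S_z(\omega)\end{pmatrix}
=\begin{pmatrix}\sigma_x^2f_x(\omega)&\rho\sigma_x\sigma_zf_{xz}(\omega)\\ \rho\sigma_x\sigma_zf_{xz}(\omega)&\sigma_z^2f_z(\omega)\end{pmatrix},
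\end{equation}
where $\sigma_x,\sigma_z>0$, and $f_x$ and $f_z$ are positive and integrate to one. The coherence is $\gamma=S_{xz}/\sqrt{S_xS_z}\in[-1,1]$.

The distribution of the data is described by the covariance matrix of $\{\calX(\omega),\calY(\omega)\}$ at each frequency. Equivalently, it is described by $S_x$ together with the slope $b$ and residual variance $v$ of the regression of $\calY$ on $\calX$,
\begin{equation}\label{e:bv}
b=\frac{\Cov(\calX,\calY)}{\Var(\calX)}=\beta_x+\gamma\sqrt{S_z/S_x},
\qquad
v=\Var(\calY\mid\calX)=\sigma^2+(1-\gamma^2)S_z.
\end{equation}
A quantity is \emph{identified} at a given parameter value if it is the same at every parameter value of the model that yields the same functions $S_x$, $b$ and $v$. This is the definition of \cite{guan2023}. If spectral densities are regarded as defined only almost everywhere, then the equalities, infima and limits below should be read up to null sets, and the argument is unchanged.

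\subsection{Parsimonious coherence model}\label{s:pars}

This model leaves $f_x$ and $f_z$ unrestricted and takes $f_{xz}=\sqrt{f_xf_z}$, so that $\gamma(\omega)=\rho\in(-1,1)$ at all frequencies. (Our $\rho$ is the product $\rho C$ of Guan et al.) Comparing the two expressions in (\ref{e:bv}) gives
\begin{equation}\label{e:line}
b(\omega)=\beta_x+\kappa\, r(\omega),\qquad\mbox{where}\qquad
r(\omega)=\sqrt{\frac{v(\omega)-\sigma^2}{S_x(\omega)}}\quad\mbox{and}\quad\kappa=\frac{\rho}{\sqrt{1-\rho^2}}.
\end{equation}
Thus the points $\{r(\omega),b(\omega)\}$ lie on a straight line with intercept $\beta_x$.

\subsection{Vanishing confounding and the bivariate Mat\'ern model}\label{s:matern}

The second model allows any coherence, but requires the bias $\alpha=b-\beta_x=S_{xz}/S_x$ to tend to zero as $\|\omega\|\to\infty$. Its main example is the bivariate Mat\'ern model \citep{gneiting2010}, in which
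$$f_j(\omega)=\pi^{-1}\nu_j\phi_j^2\left(1+\phi_j^2\|\omega\|^2\right)^{-(\nu_j+1)},\qquad j\in\{x,z,xz\},$$
with smoothness $\nu_j>0$, range $\phi_j>0$ and $\bS(\omega)$ nonnegative definite. Each $f_j$ integrates to one. Since $\alpha(\omega)=O\{\|\omega\|^{-2(\nu_{xz}-\nu_x)}\}$, the constraint $\nu_{xz}>\nu_x$ ensures that $\alpha(\omega)\to0$.

\section{Discrete-space framework}\label{s:discrete}

For areal data, let $\bR$ be the Laplacian matrix of the adjacency graph of the $n$ regions, possibly with nonnegative weights. The frequencies are its eigenvalues $0=\omega_1\le\dots\le\omega_n$, and $\calX$, $\calZ$ and $\calY$ are the coordinates of the three variables in a fixed orthonormal eigenbasis. The parsimonious CAR model takes these to be independent across coordinates and uses (\ref{e:S}) with the spectra of \cite{leroux2000},
$$f_j(\omega)=\frac{1}{1+\lambda_j(\omega-1)},\qquad\lambda_j\in[0,1),\qquad j\in\{x,z\},$$
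and with $f_{xz}=\sqrt{f_xf_z}$ and $\rho\in(-1,1)$. Equations (\ref{e:bv}) and (\ref{e:line}) still hold, but $S_x$, $b$ and $v$ are now observed only at the eigenvalues.

\section{Identification of the causal effect}\label{s:main}

The following theorem collects the identification results of \cite{guan2023}. It is proved in Supplemental Section \ref{s:proof}.

\begin{theorem}\label{t:main}\mbox{}
\begin{enumerate}
\item[(a)] In the parsimonious coherence model, if $f_x\ne f_z$, then $\beta_x$, $\sigma^2$, $\rho$, $\sigma_x$, $\sigma_z$, $f_x$ and $f_z$ are identified.
\item[(b)] In the model defined by $\alpha(\omega)\to0$, the parameters $\beta_x$ and $\sigma^2$ and the function $\bS$ are identified. In the bivariate Mat\'ern model with $\nu_{xz}>\nu_x$, all parameters are identified, except for $\nu_{xz}$ and a free range $\phi_{xz}$ when $\rho=0$.
\item[(c)] In the parsimonious CAR model, suppose that $\bR$ has at least three distinct eigenvalues. If $\lambda_x\ne\lambda_z$, then $\beta_x$, $\sigma_x$, $\lambda_x$, $\lambda_z$ and $\rho\sigma_z$ are identified. If also $\lambda_z>0$, then all parameters are identified.
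\end{enumerate}
\end{theorem}

Part (a) includes the nugget, which appears in the model of \cite{guan2023} but not in their proof. Part (b) needs neither their common range nor their second constraint $\nu_{xz}>(\nu_x+\nu_z)/2$. Part (c) contains Theorem 3 of \cite{tang2026}.

The exception at $\rho=0$ in (b) and the eigenvalue condition in (c) are absent from the original statements, which are false without them (Supplemental Section \ref{s:sharp}). Among connected unweighted graphs, the eigenvalue condition excludes only the complete graphs. The same proof also handles several treatments (Supplemental Section \ref{s:multi}).

The simplification comes from the order of the steps. The original proofs separate the parameters inside $b$ and $v$, where they are mixed together. For each parsimonious model they recover the spectrum of the confounder, then the products $(1-\rho^2)\sigma_z^2$ and $\rho\sigma_z$, and then solve for $\rho$ and $\sigma_z$. For the Mat\'ern model they analyze the tail of the conditional variance, which is where the second smoothness constraint is used. For the CAR model, \cite{tang2026} distinguish a case identified through the conditional mean from one identified through the conditional variance.

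We keep one step of the original proofs, namely that a nonconstant function is linearly independent of the constants. We apply it to $r$, which can be computed without a model for the confounder's spectrum once the nugget is known. This gives $\beta_x$ in closed form, whether or not $\rho=0$. Subtracting $\beta_xX$ from the response then replaces all of the calculations above.

\section{Discussion}\label{s:disc}

In this paper, we reduce spectral identification to three observations. The nugget is the infimum of the residual variance, the causal effect is an intercept or a limit of the regression slope, and removing the effect reveals the joint spectrum of the treatment and the confounder.

The proof also shows how the assumption of constant coherence is used. In continuous space it is enough that the coherence take a common value in $(-1,1)$ at two prespecified frequencies with different values of $S_z/S_x$. Constancy at the other frequencies forces further points onto the line (\ref{e:line}), so the assumption can be refuted by data, although it cannot be confirmed. Finally, the closed form for $\beta_x$ divides by a difference of two values of $r$. It will therefore be sensitive to error when the treatment and the confounder have similar spectra.

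\begin{thebibliography}{99}

\bibitem[Cinelli and Hazlett(2020)]{cinelli2020}
Cinelli, C. and Hazlett, C. (2020) Making sense of sensitivity: extending omitted variable bias. \emph{Journal of the Royal Statistical Society, Series B}, {\bf 82}, 39--67.

\bibitem[Datta and Stein(2025)]{datta2025}
Datta, A. and Stein, M. L. (2025) Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

\bibitem[Gneiting et al.(2010)]{gneiting2010}
Gneiting, T., Kleiber, W. and Schlather, M. (2010) Mat\'ern cross-covariance functions for multivariate random fields. \emph{Journal of the American Statistical Association}, {\bf 105}, 1167--1177.

\bibitem[Guan et al.(2023)]{guan2023}
Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023) Spectral adjustment for spatial confounding. \emph{Biometrika}, {\bf 110}, 699--719. Statements and proofs are cited from the December 2020 preprint, arXiv:2012.11767.

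\bibitem[Huang(2026)]{huang2026}
Huang, X. (2026) The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

\bibitem[Kiviet(2013)]{kiviet2013}
Kiviet, J. F. (2013) Identification and inference in a simultaneous equation under alternative information sets and sampling schemes. \emph{The Econometrics Journal}, {\bf 16}, S24--S59.

\bibitem[Klein and Vella(2010)]{klein2010}
Klein, R. and Vella, F. (2010) Estimating a class of triangular simultaneous equations models without exclusion restrictions. \emph{Journal of Econometrics}, {\bf 154}, 154--164.

\bibitem[Leroux et al.(2000)]{leroux2000}
Leroux, B. G., Lei, X. and Breslow, N. (2000) Estimation of disease rates in small areas: a new mixed model for spatial dependence. In \emph{Statistical Models in Epidemiology, the Environment, and Clinical Trials}, 179--191. Springer.

\bibitem[Paciorek(2010)]{paciorek2010}
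Paciorek, C. J. (2010) The importance of scale for spatial-confounding bias and precision of spatial regression estimators. \emph{Statistical Science}, {\bf 25}, 107--125.

\bibitem[Reich et al.(2006)]{reich2006}
Reich, B. J., Hodges, J. S. and Zadnik, V. (2006) Effects of residual smoothing on the posterior of the fixed effects in disease-mapping models. \emph{Biometrics}, {\bf 62}, 1197--1206.

\bibitem[Rigobon(2003)]{rigobon2003}
Rigobon, R. (2003) Identification through heteroskedasticity. \emph{The Review of Economics and Statistics}, {\bf 85}, 777--792.

\bibitem[Schnell and Papadogeorgou(2020)]{schnell2020}
Schnell, P. M. and Papadogeorgou, G. (2020) Mitigating unobserved spatial confounding when estimating the effect of supermarket access on cardiovascular disease deaths. \emph{The Annals of Applied Statistics}, {\bf 14}, 2069--2095.

\bibitem[Tang et al.(2026)]{tang2026}
Tang, T., Li, X. and Li, B. (2026) Identifiability of treatment effects with unobserved spatially varying confounders. arXiv:2602.23291.

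\end{thebibliography}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}
{\Large Supplementary materials}
\end{center}

\section{Proof of Theorem \ref{t:main}}\label{s:proof}

We compute each parameter from $S_x$, $b$ and $v$. In the CAR model, $v$ is constant if $\lambda_z=0$ and strictly decreasing otherwise, so the data show which case holds. We leave $\lambda_z=0$ to the end.

\medskip\noindent{\bf Step 1: the nugget.} In continuous space, $0\le v-\sigma^2\le S_z$, and an integrable function on $\mathbb{R}^2$ cannot be bounded away from zero. Hence $\sigma^2=\inf v$.

In the CAR model, $v(\omega)=\sigma^2+(1-\rho^2)\sigma_z^2/\{1+\lambda_z(\omega-1)\}$ is a ratio of affine functions. Two such ratios that agree at three points are identical, since cross-multiplying gives a polynomial of degree at most two with three roots. So three eigenvalues determine $v$ on $[0,\infty)$, and again $\sigma^2=\inf v$.

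\medskip\noindent{\bf Step 2: the effect.} In (b), $\beta_x=\lim_{\|\omega\|\to\infty}b(\omega)$. In (a) and (c), the function $r$ in (\ref{e:line}) is now known, and $r^2$ is a positive multiple of $f_z/f_x$. This ratio is not constant. In (a), the two densities are distinct and have the same integral. In (c), the ratio is a linear fractional function of $\omega$ with determinant $\lambda_x-\lambda_z\ne0$, and so is one-to-one. Any two frequencies with $r(\omega)\ne r(\omega')$ therefore determine the line (\ref{e:line}) and its intercept,
$$\beta_x=\frac{b(\omega)r(\omega')-b(\omega')r(\omega)}{r(\omega')-r(\omega)}.$$

\medskip\noindent{\bf Step 3: the remaining parameters.} The pair $(\calX,\calY-\beta_x\calX)$ has covariance matrix $\bS+\mbox{diag}(0,\sigma^2)$, so $\bS$ is known. We read the parameters from its entries. In (a) and (c), $\rho$ is the coherence. In continuous space, $\sigma_j^2=\int S_j$ and $f_j=S_j/\sigma_j^2$ for $j\in\{x,z\}$. In the Mat\'ern model, $\rho\sigma_x\sigma_z=\int S_{xz}$ gives $\rho$, and then $f_{xz}$ if $\rho\ne0$; each density gives $\nu_j$ by its rate of decay and $\phi_j$ by its value at zero. In the CAR model, $1/S_j$ is an affine function, known at two points, with value $1/\sigma_j^2$ at $\omega=1$ and slope $\lambda_j/\sigma_j^2$.

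\medskip
Finally, let $\lambda_z=0$ in (c). As above, $S_x$ gives $\sigma_x$ and $\lambda_x$. Now (\ref{e:bv}) is itself a line, $b=\beta_x+\rho\sigma_zS_x^{-1/2}$, and $S_x$ is not constant because $\lambda_x\ne0$. Its intercept and slope are $\beta_x$ and $\rho\sigma_z$. \qed

\section{Necessity of the conditions}\label{s:sharp}

This section is not needed for the proof of Theorem \ref{t:main}.

\medskip\noindent{\bf Equal spectra.} If $f_x=f_z$ in either parsimonious model, then $\bS(\omega)$ is $f_x(\omega)$ times a fixed positive definite matrix. For any real $d$, replacing $(\beta_x,Z)$ by $(\beta_x+d,Z-dX)$ preserves this form and leaves $(X,Y)$ unchanged. Every value of the effect is then compatible with the data.

\medskip\noindent{\bf Uncorrelated Mat\'ern fields.} If $\rho=0$, then $\bS$ does not depend on $\nu_{xz}$ or on a free range $\phi_{xz}$, so these parameters cannot be identified.

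\medskip\noindent{\bf Graphs with two eigenvalues.} Suppose that the only eigenvalues of $\bR$ are $0$ and $w>0$, and write a function of frequency as the pair of its values at these points. The ratio $f_j(0)/f_j(w)=1+w\lambda_j/(1-\lambda_j)$ increases from $1$ to $\infty$ with $\lambda_j$. Hence every strictly decreasing positive pair is a CAR spectrum with $\lambda_j\in(0,1)$. Also, every real $\kappa$ arises from some $\rho\in(-1,1)$. Take $S_x=(25,16)$ and the following two parameter values.
\begin{center}
\begin{tabular}{cccc|ccc}
$\beta_x$&$\sigma^2$&$\kappa$&$(1-\rho^2)S_z$&$r$&$b$&$v$\\\hline
$0$&$1$&$1$&$(49,25)$&$(7/5,\,5/4)$&$(7/5,\,5/4)$&$(50,26)$\\
$6/5$&$25$&$1/5$&$(25,1)$&$(1,\,1/4)$&$(7/5,\,5/4)$&$(50,26)$
\end{tabular}
\end{center}
Both satisfy $0<\lambda_x<\lambda_z<1$. They give the same $S_x$, $b$ and $v$, but different effects. Thus $\lambda_x\ne\lambda_z$ alone does not suffice.

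If such a graph is connected, the null space of $\bR$ is spanned by ${\bf 1}$, so $\bR=w({\bf I}_n-{\bf 1}{\bf 1}^T/n)$ and the graph is complete.

\section{Several treatments}\label{s:multi}

Let $\calY=\sum_{j=1}^p\beta_j\calX_j+\calZ+\calE$, where $\calX_j$ has spectrum $S_j=\sigma_j^2f_j$. The multivariate parsimonious model of \citet[Supplemental Section 1]{guan2023} assumes that $(\calZ,\calX_1,\dots,\calX_p)$ has the same positive definite correlation matrix at every frequency. The regression of $\calZ/\sqrt{S_z}$ on the variables $\calX_j/\sqrt{S_j}$ then has coefficients $q_1,\dots,q_p$ and residual variance $q_0>0$ that do not depend on $\omega$. Consequently, the multiple regression of $\calY$ on the treatments has residual variance and slopes
$$v=\sigma^2+q_0S_z,\qquad b_j=\beta_j+\frac{q_j}{\sqrt{q_0}}\sqrt{\frac{v-\sigma^2}{S_j}}.$$
This is (\ref{e:line}) for each $j$. Steps 1 and 2 show that $\beta_j$ is identified whenever $f_j\ne f_z$, in continuous space and in the CAR model with three distinct eigenvalues and $\lambda_z>0$. If $f_j\ne f_z$ for all $j$, then Step 3 identifies the remaining parameters.

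\end{document}
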